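# Berry–Esseen bounds for $L_p$ norms of uniform empirical and quantile processes with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Kolmogorov distance between a weighted $L_p$ norm of the uniform empirical or quantile process and the same norm of a Brownian bridge. For $1\le p<\infty$ and any finite weight measure on $[k/n,1-k/n]$, the distance is at most $C_pk^{-1/2}$, and this order is attained. This follows from a bound for arbitrary finite measures on $(0,1)$, which carries an additional factor when $p=1$.

## 1. Introduction

Write $U_{1,n}\le\dots\le U_{n,n}$ for an ordered sample from the uniform law on $(0,1)$ and $E_n$ for its empirical distribution function. The empirical and quantile processes are
$$e_n(s)=n^{1/2}(E_n(s)-s),\qquad u_n(s)=n^{1/2}(s-U_{\lceil ns\rceil,n}),\qquad 0<s<1.$$
Throughout, $Z_n$ is either of them, $B$ is a Brownian bridge and $1\le p<\infty$. For a finite nonzero measure $\mu$ on $(0,1)$, put
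$$\Delta_n(\mu)=\sup_z\Big|P\Big\{\int|Z_n|^p\,d\mu\le z\Big\}-P\Big\{\int|B|^p\,d\mu\le z\Big\}\Big|.$$

Csörgő and Horváth (1988) proved that $\int_{k_n/n}^{1/2}|Z_n|^p/q\,ds$ converges in distribution to $\int_0^{1/2}|B|^p/q\,ds$ when $k_n\to\infty$, $k_n/n\to0$ and
$$\int_0^{1/2}s^{p/2}/q(s)\,ds<\infty.\tag{1.1}$$
For regularly varying $q$ they also found the limit laws for heavier weights and for integrals over the tails. Csörgő, Horváth and Shao (1993) showed that (1.1) is the exact condition for weak convergence in the weighted $L_p$ distance; see also Norvaiša (1992). For $p=2$, del Barrio, Giné and Utzet (2005) gave an essentially complete set of limit theorems for the quantile process.

Rates of convergence for a fixed weight have been obtained from the central limit theorem in Banach spaces with smooth norms. See Norvaiša and Paulauskas (1991), Bentkus, Götze and Zitikis (1993), and the survey by Bentkus, Götze, Paulauskas and Račkauskas (2000). For the Cramér–von Mises statistic the rate is $1/n$. The constants in such results depend on the weight.

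The couplings of Csörgő, Csörgő, Horváth and Mason (1986) and Mason and van Zwet (1987) apply to all weights, but their relative error at $s=k/n$ is $k^{-1/2}\log k$. A coupling also gives no bound for $\Delta_n(\mu)$ until the concentration of the Gaussian integral is controlled. For trimmed sums, which are linear statistics, Gribkova and Helmers (2011) obtained the order $k^{-1/2}$.

We prove a bound for $\Delta_n(\mu)$ that has no logarithm and whose constant does not depend on $\mu$. The measure may be singular and may change with $n$. Neither (1.1) nor regular variation is assumed. The bound is optimal over the class of all weights, although particular weights have faster rates. We know of no earlier bound that is uniform in the weight.

The proof conditions $B$ on the event whose probability is to be approximated, and uses the conditional standard deviation as a local scale. On a grid adapted to this scale and to $\mu$, we apply the coupling of Komlós, Major and Tusnády in each cell. The local $\mu$-averages of the coupling error are then removed by a Cameron–Martin shift, whose first-order effect nearly cancels.

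Three other ingredients have classical sources. Convexity is used to control Gaussian distribution functions, as in Borell (1974) and Tsirel'son (1975). Odd correction terms vanish on symmetric sets, as in Esseen (1945). Multinomial vectors are compared with rounded normal ones, as in Carter (2002).

Section 2 contains the results, Section 3 the known facts that we use, and Section 4 the proofs.

## 2. Results

Multiplying $\mu$ by a constant does not change $\Delta_n(\mu)$. For a probability measure $\mu$ on $(0,1)$, define
$$\kappa=\kappa_p(\mu)=\sup_{0<a\le1/2}a\,\mu([a,1-a])^{2/p}.$$
The number $n\kappa$ acts as an effective sample size.

**Theorem 2.1.** *Let $\mu$ be any probability measure on $(0,1)$ and let $n\ge1$. If $1<p<\infty$, then*
$$\Delta_n(\mu)\le C_p(n\kappa)^{-1/2}.\tag{2.1}$$
*If $p=1$ and $0<\varepsilon\le1/16$, then*
$$\Delta_n(\mu)\le C_\varepsilon(n\kappa)^{-1/2}\int\Big(1\vee\frac{\kappa}{s\wedge(1-s)}\Big)^{\varepsilon}\mu(ds).\tag{2.2}$$
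*The constants depend only on their subscripts.*

We do not know whether the integral in (2.2) can be omitted. It plays no role in the next statement.

**Corollary 2.1.** *Let $1\le p<\infty$ and $1\le k\le n/2$. For every finite nonzero measure $\mu$ on $[k/n,1-k/n]$,*
$$\Delta_n(\mu)\le C_pk^{-1/2}.\tag{2.3}$$

**Remark 2.1.** Let $k_n\to\infty$, and let $\mu_n$ be finite measures on $[k_n/n,1-k_n/n]$. By (2.3), for any $a_n>0$ and $b_n$, the sequence $a_n\int|Z_n|^pd\mu_n-b_n$ converges in distribution if and only if $a_n\int|B|^pd\mu_n-b_n$ does, and the limits agree. On such intervals, light, critical and heavy weights are therefore all reduced to the Brownian bridge by one inequality.

The order of these bounds cannot be improved for either process.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. If $1\le p<\infty$, $k$ is an integer with $1\le k\le n/2-1$, and $\mu$ is uniform on $[k/n,(k+1)/n]$, then*
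$$k\le n\kappa\le k+1\quad\text{and}\quad\Delta_n(\mu)\ge ck^{-1/2}.$$

For a fixed weight we obtain the following rates.

**Corollary 2.2.** *Let $q$ be positive and measurable on $(0,1/2]$, with $M(x)=\int_x^{1/2}ds/q(s)<\infty$ for $x>0$. Let $1/(n+1)\le x_n\le1/4$, and let $\mu_n(ds)=ds/q(s)$ on $[x_n,1/2]$. Then*
$$\Delta_n(\mu_n)=O\big(n^{-1/2}M(x_n)^{1/p}\big),\qquad 1<p<\infty.$$
*For $p=1$, $\Delta_n(\mu_n)=O\big((n^{-1/2}M(x_n))^{1-2\varepsilon}\big)$ for every $0<\varepsilon\le1/16$.*

**Remark 2.2.** Thus $\Delta_n(\mu_n)\to0$ whenever $x^{p/2}M(x)\to0$ as $x\downarrow0$. This condition follows from (1.1) by dominated convergence, so we recover the theorem quoted in the introduction. It also holds for $q(s)=s^{1+p/2}\log(1/s)$, for which (1.1) fails.

**Remark 2.3.** Theorem 2.1 gives no information when $n\kappa$ stays bounded. Csörgő and Horváth (1988) exhibit both normal and Poisson-type limits in that situation.

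## 3. Tools and background

Let $S_j$ be the partial sums of independent standard exponential variables, with $S_0=0$. The first result is due to Komlós, Major and Tusnády (1975, 1976).

**Theorem 3.1.** *For each $m\ge2$, one can couple $e_m$ with a Brownian bridge $B$, and $(S_j)$ with a Wiener process $W$, so that each of*
$$m^{1/2}\sup|e_m-B|,\qquad\max_{j\le m}|j-S_j-W(j)|$$
*exceeds $C\log m+x$ with probability at most $Ce^{-cx}$, for all $x>0$. The constants are absolute.*

The second is due to Prékopa (1973) and Borell (1974).

**Theorem 3.2.** *A Gaussian measure $\gamma$ on a separable Banach space is log-concave. That is, $\gamma(A)\ge\gamma(A_1)^\lambda\gamma(A_2)^{1-\lambda}$ for Borel sets with $A\supset\lambda A_1+(1-\lambda)A_2$, $0<\lambda<1$.*

By a *linear functional* $\ell$ we mean a finite linear combination of point evaluations with $E\ell(B)^2>0$. Let $A$ be closed, convex and symmetric, with $P\{B\in A\}>0$. By Theorem 3.2, the density of $\ell(B)$ given $B\in A$ is its normal density multiplied by an even log-concave function. Hence this conditional law is symmetric and log-concave, and its variance is at most $E\ell(B)^2$.

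A symmetric log-concave variable $\xi$ with variance one has a unimodal density $f$, and
$$f\le C,\qquad Ee^{c_0|\xi|}\le C,\qquad P\{\xi\ge1/2\}\ge c,\tag{3.1}$$
with absolute constants.

Finally, let $f_l$ be either the mass function of a centered Poisson variable with variance $l$, or the density of $l-S_l$. Let $g_l$ be the $N(0,l)$ density. Stirling's formula gives $\sup f_l\le Cl^{-1/2}$ and
$$\log\frac{f_l(y)}{g_l(y)}=\zeta_l(y)+O\Big(\frac1l+\frac{y^4}{l^3}\Big),\qquad|y|\le l/2.\tag{3.2}$$
Here $\zeta_l(y)=y^3/(6l^2)-y/(2l)$ in the first case, where $y$ is an integer, and $\zeta_l(y)=y/l-y^3/(3l^2)$ in the second. Both functions are odd.

## 4. Proofs

We rescale time to $[0,n]$ and put $\hat t=t\wedge(n-t)$. From now on $B$ has covariance $s\wedge t-st/n$. We consider two processes:

* Case (E): $X(t)=nE_n(t/n)-t$.
* Case (Q): $X(t)=t-nU_{\lceil t\rceil,n-1}$, where $U_{0,n-1}=0$ and $U_{n,n-1}=1$.

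Let $Z=X+R(X)$, where $R$ is a measurable map from paths to paths with $|R|\le1$.

Let $\mu$ be a probability measure on $(0,n)$, let $a\in[1,n/2]$ be an integer, and suppose that
$$0<k\le a\,\mu([a,n-a])^{2/p}.\tag{4.1}$$
If $p>1$, put $\theta=\min(p-1,1/8)$ and $I=1$. If $p=1$, put $\theta=2\varepsilon$ and $I=\int(1\vee k/\hat t)^{\varepsilon}d\mu$. Write
$$T(x)=\int|x|^pd\mu,\qquad G(z)=P\{T(B)\le z\}.$$
Fix $z>0$, and set
$$K=\{x:T(x)\le z\},\qquad G=G(z),\qquad N=kG^2.$$
We shall often use the identity $GN^{-1/2}=k^{-1/2}$.

**Proposition 4.1.** *There are $N_0$ and $C$, depending only on $p$ and $\theta$, such that $|P\{Z\in K\}-G|\le CIk^{-1/2}$ whenever $N\ge N_0$.*

Until this is proved we assume $N\ge N_0$, with $N_0$ as large as required. Constants depend only on $p$, $\theta$ and auxiliary exponents, of which finitely many values are used.

The function $G(\cdot)$ is positive and log-concave on $(0,\infty)$, and $G(0)=0$. It is therefore continuous. Choose $\tau>0$ with $G(z-\tau)=G/2$. By log-concavity,
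$$G(z-u\tau)\le2^{-u}G,\qquad u\ge1.\tag{4.2}$$
Let $P_K$ and $E_K$ refer to conditioning on $B\in K$, and define
$$\|\ell\|^2=E_K\ell(B)^2,\qquad v(t)^2=E_KB(t)^2,\qquad\sigma=\tau^{1/p}\wedge k^{1/2},\qquad w=v\vee\sigma.$$
The variance comparison in Section 3 gives
$$v(t)^2\le\hat t,\qquad|v(t)-v(s)|\le|t-s|^{1/2}.\tag{4.3}$$

**Lemma 4.1.** *Let $F\subset(0,n)$ and $F'$ be Borel sets such that $F'$ contains $\{t:|t-s|\le v(s)^2/4\}$ for each $s\in F$. Then, for $\alpha>0$,*
$$\int_Fv^{p-\alpha}d\mu\le C\tau\int_{F'}v^{-2-\alpha}dt.$$

*Proof.* Fix $t\in(0,n)$, write $v=v(t)$, and let $J=\{s:|s-t|\le c_1v^2\}$. We first show that, for a small absolute constant $c_1<1$,
$$v^p\mu(J)\le C\tau.\tag{4.4}$$
Let $A$ consist of the continuous $x\in K$ with
$$x(t)\ge v/2,\qquad\int_J|x(s)-x(t)|\,\mu(ds)\le v\mu(J)/16.$$
By (3.1) and Markov's inequality, $P_K\{B\in A\}\ge c-16c_1^{1/2}\ge c/2$.

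Each $x\in A$ is at least $v/4$ on a subset of $J$ of measure at least $3\mu(J)/4$. For $\xi,\xi'\ge0$,
$$|(\xi-\xi')/2|^p\le(\xi^p+\xi'^p)/2-(\xi\wedge\xi')^p.$$
Apply this where both $x,x'\in A$ are at least $v/4$, and apply convexity elsewhere. We obtain $T((x-x')/2)\le z-m$, where $m=(v/4)^p\mu(J)/2$. Theorem 3.2, applied to $A$ and $-A$, gives $G(z-m)\ge cG/2$. Now (4.2) implies (4.4).

If $|t-s|\le c_1v(s)^2/4$, then $v(s)/2\le v(t)\le2v(s)$ and $|t-s|\le c_1v(t)^2$. Multiply (4.4) by $v(t)^{-2-\alpha}$, integrate over $t\in F'$, and use Fubini's theorem. □

**Lemma 4.2.** *We have $v(t)\ge cG\hat t^{1/2}$ and $\sigma\ge cN^{1/2}$. For $\alpha>0$,*
$$\int_0^nw^{-2-\alpha}dt\le CN^{-\alpha/2},\qquad\int w^{p-\alpha}d\mu\le C\tau N^{-\alpha/2}.\tag{4.5}$$
*There is an integer $t_*$ in $\Sigma=[a/2,n-a/2]$ such that $v_*=v(t_*)$ satisfies*
$$1\le v_*\le C\sigma^2(a/k)^{1/2}.\tag{4.6}$$

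*Proof.* Let $0=t_0<t_1<\dots<t_m<n$. With $P_K$-probability at least $1/2$, we have $|B(t_i)|\le(2m)^{1/2}v(t_i)$ for all $i$. Bounding the joint normal density by its maximum gives
$$G\le C_m\Big(\frac n{n-t_m}\Big)^{1/2}\prod_{i=1}^m\frac{v(t_i)}{(t_i-t_{i-1})^{1/2}}.\tag{4.7}$$
The case $m=1$ is the first assertion.

Put $A_u=\{t\in[0,n]:v(t)\le u\}$, and let $|\cdot|$ denote Lebesgue measure. A compact set $A$ with $|A|>0$ contains $m+1$ points, starting at $\min A$, whose spacings are at least $|A|/m$.

Fix $j\ge0$ points $t_1<\dots<t_j$ in $(0,a/4]$. Let $\pi$ be the corresponding product in (4.7), with $\pi=1$ if $j=0$, and put $H=Ga^{1/2}/\pi$. Append one point, or $m+1$ points, of $A_u$, all in the same half of $\Sigma$. If $t'$ and $t''$ are the first and last of these, then $(t'-t_j)(n-t'')/n\ge a/8$. Hence (4.7) gives
$$v\ge cH\ \text{ on }\Sigma,\qquad|A_u\cap\Sigma|\le Cu^2(u/H)^{2/m}.$$
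Take $2/m<\alpha$ and sum over dyadic $u\ge cH$ to get
$$\int_\Sigma v^{-2-\alpha}dt\le CH^{-\alpha}.\tag{4.8}$$
When $j=0$, the same argument applies on $[a/4,n-a/4]$, and $H\ge N^{1/2}$.

By (4.1), Lemma 4.1 and (4.8),
$$(k/a)^{p/2}\le C\tau\int_\Sigma v^{-2-p}dt\le C\tau H^{-p}.\tag{4.9}$$
Thus $N^{1/2}\le C\pi\tau^{1/p}$. Also $G\le C\pi$ by (4.7). Together these give
$$N^{1/2}\le C\pi\sigma.$$
For $j=0$ this is the second assertion. Choosing the $j$ points well spaced in $A_u\cap[0,a/4]$ gives instead
$$|A_u\cap[0,a/4]|\le Cu^2(\sigma N^{-1/2})^{2/j}.$$
Take $2/j<\alpha$ and sum over dyadic $u\ge\sigma$. Then
$$\int_0^{a/4}w^{-2-\alpha}dt\le C\sigma^{-\alpha}(\sigma N^{-1/2})^{2/j}\le CN^{-\alpha/2}.$$
The interval $[n-a/4,n]$ is symmetric, so the first part of (4.5) follows. In the second part, the set $\{v\le\sigma\}$ contributes at most $\tau\sigma^{-\alpha}$. For the rest, use Lemma 4.1 with $F=\{v>\sigma\}$ and $F'=\{v\ge\sigma/2\}$.

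Finally, let $t_*$ minimize $v$ over the integers in $\Sigma$. On $\Sigma$ we have $v\ge cN^{1/2}\ge2$, and so $v\ge v_*-1\ge v_*/2$. The first inequality in (4.9), together with (4.8) for $j=0$ and $\alpha=p/2$, gives
$$k/a\le C\tau^{2/p}(v_*Ga^{1/2})^{-1}.$$
Hence $v_*\le C\tau^{2/p}(a/k)^{1/2}$. Since also $v_*\le v(a)\le a^{1/2}\le k(a/k)^{1/2}$, we obtain (4.6). □

We next estimate the law of $B$ near the boundary of $K$. Call a set $A$ of paths *$\lambda$-regular* if, for every linear functional $\ell$ and every $0<r\le1$,
$$E\big[e^{c_0|\ell(B)|/\|\ell\|};B\in A\big]\le C\lambda G,\qquad P\{|\ell(B)|\le r\|\ell\|,\ B\in A\}\le Cr\lambda G.$$
In particular, $P\{B\in A\}\le C\lambda G$. For real $u$ and $0<\alpha\le1$, put
$$K_0(u)=\{T\le z+u\tau\},\qquad K_\alpha(u)=\Big\{x:\int\big(|x|-u\beta_\alpha N^{\alpha/2}w^{1-\alpha}\big)_+^p\,d\mu\le z\Big\},$$
where $\beta_\alpha>0$ is a sufficiently small constant.

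**Lemma 4.3.** *Let $0\le\alpha\le1$. The set $K_\alpha(u)$ is $e^{Cu}$-regular for $u\ge0$. The set $K_\alpha(u)\setminus K_\alpha(-u)$ is $u$-regular for $0<u\le1/2$.*

*Proof.* We first check that
$$P\{B\in K_\alpha(-1)\}\ge G/4.\tag{4.10}$$
This is clear for $\alpha=0$. Otherwise let $d=\beta_\alpha N^{\alpha/2}w^{1-\alpha}$. If $\beta_\alpha$ is small, then $d\le w$, and (3.1) and (4.5) give
$$E_K\{T(|B|+d)-T(B)\}\le C\int d\,w^{p-1}d\mu\le\tau/4.$$
Since $P_K\{T(B)\le z-\tau\}=1/2$, Markov's inequality yields (4.10).

Let $f(y)$ be $e^{\pm c_0y}$ or $1\{|y|\le r\}$, and put
$$m(u)=E[f(\ell(B)/\|\ell\|);B\in K_\alpha(u)].$$
The set $\{(x,u):x\in K_\alpha(u)\}$ is convex, and an exponential tilt of a Gaussian measure is a multiple of a Gaussian measure. By Theorem 3.2, the nondecreasing function $m$ is log-concave.

For exponential $f$, we have $m(0)\le CG$ by (3.1), and $m(-1)\ge G/4$ by symmetry. For the indicator, $m(0)\le CrG$. Given $B\in K_\alpha(-1)$, the variable $\ell(B)/\|\ell\|$ is symmetric and unimodal, with variance at most $4$ by (4.10). Hence $m(-1)\ge crG$.

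In both cases $m(0)\le Cm(-1)$. By concavity, $\log m$ has slope at most $C$ on $[-1/2,\infty)$. Both assertions follow. □

For $\alpha>0$, let $\Gamma_\alpha=K_\alpha(u)\setminus K_\alpha(-u)$ with $u=\beta_\alpha^{-1}N^{-\alpha/2}$. This set is $N^{-\alpha/2}$-regular, and
$$|x'-x|\le w^{1-\alpha},\quad1_K(x')\ne1_K(x)\quad\Longrightarrow\quad x\in\Gamma_\alpha.\tag{4.11}$$
The set $K^+=K\cup\Gamma_{0.99}$ is $1$-regular.

We now compare $X$ with $B$ on a grid. Put $\delta=\theta/200$. Consider integers $0=t_0<\dots<t_m=n$, including $t_*$, with cell lengths $l_i=t_i-t_{i-1}\le n/2$. Assume that $l_{\min}=\min l_i$ exceeds a large constant and that
$$\eta=\sum_il_i^{-1/2+3\delta}\le1.$$
Let $\bar B$ be the linear interpolant of $B$ on the grid, and let $b=B-\bar B$. The restrictions $b_i$ of $b$ to the cells are independent bridges, independent of $\bar B$.

Divide the grid points into groups, each with one marked point, so that $0$ and $n$ are marked. In case (E), for a grid point $t$ whose group has marked point $t'$, put
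$$Y(t)=[B(t')]+[B(t)-B(t')],$$
where $[\cdot]$ denotes the nearest integer. In case (Q), put $Y(t)=B(t)$. Extend $Y$ linearly, and write $y_i=Y(t_i)-Y(t_{i-1})$. Then $|Y-\bar B|\le1$. The increments of $Y$ within a group depend only on the increments of $B$ within that group. Let $V_1,\dots,V_m$ be independent uniform variables, independent of $B$.

**Lemma 4.4.** *There are a process $D$ and a probability measure $dQ=\omega\,dP$ such that $Y+b+D$ has under $Q$ the law of $X$. The density $\omega$ is a function of $Y$. The process $D$ vanishes on the grid, and its restriction $D_i$ to cell $i$ is a function of $(y_i,b_i,V_i)$. Put*
$$\Omega_1=\bigcap_i\{|y_i|\le l_i^{1/2+\delta}\},\qquad\Omega_2=\Omega_1\cap\bigcap_i\{\sup|b_i|\le l_i^{1/2+\delta},\ \sup|D_i|\le l_i^{2\delta}\}.$$
*Then the following hold.*

(a) *If $|y_i|\le l_i^{1/2+\delta}$, then $\big|E\big[D_i(t)1\{\sup|D_i|\le l_i^{2\delta}\}\mid\bar B\big]\big|\le3$.*

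(b) *On $\Omega_1$, $\omega=1+\zeta+O(\eta^2)$, where $\zeta$ is an odd function of $B$ and $|\zeta|\le C\eta$.*

(c) *For $1\le L\le\infty$, the event $\Omega_2^c\cap\{|B(t_*)|\le L\}$ has probability at most $Cl_{\min}^{-3}\min(1,La^{-1/2})$ under both $P$ and $Q$.*

*Proof.* The grid values of $X$ have mass function or density $\prod f_{l_i}(y_i)/f_n(0)$. Let $\omega$ be the density of this law with respect to the law of $Y$.

Given the grid values, the deviations of $X$ from its interpolant are independent in different cells. In a cell of length $l$ with increment $y$, the deviation at $s\in[0,l]$ has the law of
$$(l+y)^{1/2}e_{l+y}(s/l)\quad\text{in case (E)},\qquad\frac{l-y}{S_l}\Big(\frac slS_l-S_{\lceil s\rceil}\Big)\quad\text{in case (Q)}.$$
Couple this process with a bridge by Theorem 3.1, using $l^{1/2}$ times the rescaled bridge in case (E), and $W(s)-sW(l)/l$ in case (Q). Realize the coupling conditionally on $b_i$ by means of $V_i$, and let $D_i$ be the difference. Any coupling will do if $|y|>l^{1/2+\delta}$, and we put $D_i=0$ for impossible values of $y$. This gives the stated representation.

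Suppose that $|y|\le l^{1/2+\delta}$. The scale factors $(1+y/l)^{1/2}$ and $(l-y)/S_l$ are $1+O(l^{-1/2+\delta})$ in each fixed $L^r$. The errors in Theorem 3.1 are $O(\log l)$ in $L^r$, as is the largest oscillation of $W$ over the unit intervals in $[0,l]$. Hence
$$E[\sup|D_i|^r\mid\bar B]\le C_rl^{\delta r}.\tag{4.12}$$
The conditional mean of $D_i$ is $0$ in case (E). In case (Q) it is $(l-y)(s-\lceil s\rceil)/l$, of modulus at most $2$. Taking $r=5/\delta$ in (4.12) proves (a).

In case (Q), (b) follows from (3.2), with $\zeta=\sum\zeta_{l_i}(y_i)$. In case (E), $Y$ equals a given lattice vector $x$ exactly when the grid values of $B$ lie in $x+\mathcal P$, up to a null set. Here $\mathcal P$ is a symmetric parallelepiped of volume one, whose points have increments $\chi_i$ with $|\chi_i|\le2$. On $x+\mathcal P$, the normal density is its value at $x$ multiplied by
$$\exp\Big(-\sum y_i\chi_i/l_i-\sum\chi_i^2/(2l_i)\Big).$$
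The first sum is $O(\eta)$ and integrates to zero over $\mathcal P$. The second is $O(\eta^2)$. The factor therefore has average $1+O(\eta^2)$, and (3.2) again gives (b).

For (c), work first under $Q$, reading densities as mass functions in case (E). The density of $y_i$ is at most $Cf_{l_i}$, since $l_i\le n/2$. The density of $Y(t_*)$ is at most $Ca^{-1/2}$. If $l_i\le a/4$ and the cell lies to the left of $t_*$, then $(y_i,Y(t_*))$ has density
$$f_{l_i}(y)f_{t_*-l_i}(x-y)f_{n-t_*}(-x)/f_n(0)\le Ca^{-1/2}f_{l_i}(y).$$
The same bound holds to the right of $t_*$.

The mass of $f_l$ on $\{|y|>l^{1/2+\delta}\}$ is $O(l^{-4})$. If $y_i$ obeys its bound, then by (4.12) the bounds on $b_i$ and $D_i$ fail with conditional probability $O(l_i^{-4})$, given $\bar B$. For $l_i>a/4$, we use $l_i^{-4}\le Cl_i^{-7/2}a^{-1/2}$. Thus every cell contributes at most $Cl_i^{-7/2}\min(1,La^{-1/2})$, and $\sum l_i^{-7/2}\le l_{\min}^{-3}\eta$.

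Under $P$, apply the same argument to $g_l$ and the increments of $B$, which differ from the $y_i$ by at most $2$. □

**Proof of Proposition 4.1.** Whenever Lemma 4.4 is in use, we write $X=Y+b+D$ and $Z=X+R(X)$. The probability to be estimated is then $Q\{Z\in K\}$.

*Step 1: the grids.* Let $\sigma\le y\le k^{1/2}$, $w_y=v\vee y$ and $1\le\gamma\le1.95$. By (4.3), $w_y$ changes by a factor close to one over distances $O(w_y^\gamma)$. Also $w_y(t_*)^2\le2\hat t_*$.

We can therefore cut $[0,t_*]$ and $[t_*,n]$ at integers into intervals of length comparable to $w_y^\gamma$. To do so, take successive steps of length $\lfloor w_y(t)^\gamma\rfloor$ from $t_*$, and merge the remainder with the last step. Such intervals can be subdivided in the same way, using a smaller exponent. The sum of $w_y^{-\beta}$ over the intervals is at most $C\int w_y^{-\beta-\gamma}dt$.

For any resulting grid with $\gamma=7/4$, (4.5) gives
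$$l_{\min}\ge cy^{7/4},\qquad\eta\le C\int_0^n w^{-2.6}dt\le CN^{-0.3}.$$
Since also $l_i\le Cn^{7/8}$, Lemma 4.4 applies. On $\Omega_2$,
$$|Z-B|\le2+Cw_y^{7\delta/2}\le\tfrac12w_y^{\theta/40}\le w_y^{0.01}.\tag{4.13}$$

The *main grid* uses $y=\sigma$, so that $w_y=w$. Cut $[0,n]$ into *blocks* with $\gamma=1.95$, the blocks into *pieces* with $\gamma=1.9$, and the pieces into cells with $\gamma=7/4$. In each block choose an open piece of least $\mu$-measure, and call it a *gap*. Then
$$\mu(\text{gap})\le Cw^{-0.05}\mu(\text{interior of its block}).\tag{4.14}$$

The components of the complement of the gaps are called *cores*. They are closed intervals, possibly single points, of length at most $Cw^{1.95}$. A core is *inner* if it contains neither $0$ nor $n$. The grid points of each core $J$ form a group, with marked point $t_J$. All other groups, and all groups in the other grids, are singletons.

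*Step 2: the exceptional events.* We show that, for the main grid,
$$Q\{Z\in K,\ \Omega_2^c\}+P\{B\in K^+,\ \Omega_2^c\}\le Ck^{-1/2}.\tag{4.15}$$
For $y=2^j\sigma\le k^{1/2}$, $j\ge0$, consider the event
$$F_y=\{Z\in K,\ yv_*<|X(t_*)|\le2yv_*\},$$
with the upper bound omitted for the largest $y$. Its $Q$-probability depends only on the law of $X$. We may therefore estimate it using a grid built from $w_y$.

By Lemma 4.4(c) and (4.6),
$$Q(F_y\setminus\Omega_2)\le Cy^{-21/4}\,y\sigma^2k^{-1/2}\le Cy^{-2}k^{-1/2}.$$
The final bound also holds for the largest $y$, since then $y>k^{1/2}/2$.

On $F_y\cap\Omega_2$ we have $\omega\le C$ and $|B(t_*)|\ge(y-1)v_*$. By (4.13) and $w_y\le yw$, we also have $B\in K_{0.99}(y^{0.01})$. Lemma 4.3 gives
$$Q(F_y\cap\Omega_2)\le CG\exp(Cy^{0.01}-c_0y)\le CG/y.$$
Sum over $y$ and use $\sigma\ge cN^{1/2}$ to obtain
$$Q\{Z\in K,\ |X(t_*)|>\sigma v_*\}\le Ck^{-1/2}.$$
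By regularity of $K^+$, the same bound holds for $P\{B\in K^+,\ |B(t_*)|>\sigma v_*\}$. Now apply Lemma 4.4(c) to the main grid with $L=2\sigma v_*$, and use (4.6). This proves (4.15). Only the main grid is used from here on.

*Step 3: removal of $\omega$.* On $\Omega_2$, the relation $Z\in K$ implies $B\in K^+$. Lemma 4.4(b) therefore gives
$$Q\{Z\in K,\Omega_2\}=P\{Z\in K,\Omega_2\}+E[\zeta;Z\in K,\Omega_2]+O(\eta^2G).$$
By (4.11), (4.13) and (4.15),
$$E[\zeta;Z\in K,\Omega_2]=E[\zeta;B\in K,\Omega_1]+O(\eta GN^{-0.495}+k^{-1/2}).$$
The expectation on the right is zero, because $B\mapsto-B$ preserves $K$ and $\Omega_1$ and changes the sign of $\zeta$. Hence
$$Q\{Z\in K\}=P\{Z\in K,\Omega_2\}+O(k^{-1/2}).\tag{4.16}$$

*Step 4: replacing the coupling error by its averages.* Put $\Lambda=w^{\theta/40}$, and define $D^*$ on cell $i$ by
$$D^*=D_i\,1\{|y_i|\le l_i^{1/2+\delta},\ \sup|D_i|\le l_i^{2\delta}\}.$$
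For an inner core $J$, let $\bar h_J$ be the $\mu$-average of $D^*$ over $J$, or zero if $\mu(J)=0$. Put
$$h_J=\bar h_J-E(\bar h_J\mid\bar B).$$
In each gap fix a grid point nearest its middle. Let $\psi_J$ equal one on $J$, decrease linearly to zero at these points in the two adjacent gaps, and vanish elsewhere. Put $h=\sum h_J\psi_J$. Then always $|h|\le Cw^{7\delta/2}\le\Lambda/2$.

By (4.13) and Lemma 4.4(a), on $\Omega_2$ the function
$$d=Z-B-h=R+(Y-\bar B)+D-h$$
satisfies
$$|d|\le\Lambda,\qquad\Big|\int_Jd\,d\mu\Big|\le5\mu(J)\quad\text{for each inner core }J.\tag{4.17}$$

Let $x$ be a continuous path with $x(0)=x(n)=0$, and let $d$ satisfy (4.17). With $\phi(\xi)=p|\xi|^{p-1}\operatorname{sgn}\xi$ and $\phi(0)=0$,
$$T(x+d)-T(x)=\int_0^1\!\!\int\phi(x+sd)\,d\,d\mu\,ds.$$
For $t$ in a core $J$, both $x(t)+sd(t)$ and $x(t_J)$ are within
$$r(t)=|x(t)-x(t_J)|+\Lambda(t)$$
of $x(t)$. The values of $\phi$ at these two points differ by at most $C\Psi(t)$, where
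$$\Psi=r^\theta(|x|+r)^{p-1-\theta}\quad(p>1),\qquad\Psi=(r/|x|)^\theta\quad(p=1).$$
For the two outer cores, $\phi(x(t_J))=0$. Hence $|T(x+d)-T(x)|\le\tau\Phi(x)$, where
$$\tau\Phi(x)=C\Big(\sum_J\mu(J)|\phi(x(t_J))|+\int_{\rm cores}\Lambda\Psi\,d\mu+\int_{\rm gaps}\Lambda(|x|+\Lambda)^{p-1}d\mu\Big).$$

Let $A$ be $\lambda$-regular, and let $P^*$ be the law of $B$ restricted to $A$ and divided by $\lambda G$. This measure has bounded mass. In each fixed $L^m(P^*)$, the norm of $x(t)$ is $O(v(t))$, and that of $r(t)$ is $O(w(t)^{39/40})$. Since $4\theta\le1/2$, the second regularity condition gives
$$\int|x(t)|^{-4\theta}dP^*\le Cv(t)^{-4\theta}.$$
By Hölder's inequality, the $L^2(P^*)$ norm of $\Lambda\Psi$ is at most $Cw^{p-1}$ if $p>1$, and at most $C(w/v)^\theta$ if $p=1$. In the latter case, Lemma 4.2 gives
$$(w/v)^\theta\le C(\sigma N^{-1/2})^\theta(1\vee k/\hat t)^{\varepsilon}\le C\tau N^{-1/2}(1\vee k/\hat t)^{\varepsilon}.$$
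The first and third terms in $\tau\Phi$ have norm at most $C\int w^{p-1}d\mu$; for the third we use (4.14). Minkowski's inequality and (4.5) now give
$$E[\Phi(B)^2;B\in A]\le C\lambda G\epsilon_0^2,\qquad\epsilon_0=IN^{-1/2}.\tag{4.18}$$

Let $\Gamma=\{x\in K^+:|T(x)-z|\le\tau\Phi(x)\}$. We claim that
$$P\{B\in\Gamma\}\le CG\epsilon_0=CIk^{-1/2}.\tag{4.19}$$
If $\epsilon_0>1/4$, this follows from $\Gamma\subset K^+$. Otherwise split $\Gamma$ according to the size of $\Phi$.

* The part with $\Phi\le\epsilon_0$ has probability at most $CG\epsilon_0$, by Lemma 4.3.
* For $j\ge1$ with $2^j\epsilon_0\le1/4$, the part with $2^{j-1}\epsilon_0<\Phi\le2^j\epsilon_0$ lies in $K_0(u)\setminus K_0(-u)$, where $u=2^{j+1}\epsilon_0$. By (4.18), its probability is at most $C2^{-j}G\epsilon_0$.
* On the remaining part, $\Phi>1/8$. By (4.18) with $A=K^+$, its probability is at most $CG\epsilon_0^2$.

Summing proves (4.19).

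On $\Omega_2$, if exactly one of $Z$ and $B+h$ belongs to $K$, then $B+h\in\Gamma$. Moreover, $B+h\in K$ always implies $B\in K^+$. By (4.15) and (4.16),
$$|Q\{Z\in K\}-P\{B+h\in K\}|\le P\{B+h\in\Gamma\}+Ck^{-1/2}.\tag{4.20}$$

*Step 5: removal of $h$.* For inner cores put
$$\xi_J=\int\psi_J'\,dB,\qquad s_J^2=\int(\psi_J')^2dt\le Cw(t_J)^{-1.9}.$$
The $\xi_J$ are independent $N(0,s_J^2)$ variables, and they are linear functionals of the grid values. They are independent of
$$B^\perp=B-\sum_J s_J^{-2}\xi_J\psi_J.$$

Every $\psi_J$ is constant on every core, so $B$ and $B^\perp$ have the same increments within cores. By our choice of groups, each $h_J$ is thus a function of $B^\perp$ and the $V_i$. Condition on these variables and shift the $\xi_J$. For Borel sets $A$ we obtain
$$P\{B+h\in A\}=E[\mathcal L;B\in A],\qquad\mathcal L=\exp\Big(\xi-\frac12\sum h_J^2s_J^2\Big),\quad\xi=\sum h_J\xi_J.$$

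Put $\rho=\sum\Lambda(t_J)|\xi_J|$, so that $|\xi|\le\rho$. By (4.5),
$$\epsilon_1:=\sum\Lambda(t_J)s_J\le C\int_0^n w^{-2.89}dt\le CN^{-0.445}.$$
By convexity of the exponential, every $\lambda$-regular set $A$ satisfies
$$E[e^{c_0\rho/\epsilon_1};B\in A]\le C\lambda G.\tag{4.21}$$
We have $\mathcal L\le e+\rho^2e^\rho$ and $|\mathcal L-1-\xi|\le C(\rho^2+\epsilon_1^2)e^\rho$. Thus (4.19), and (4.21) with $A=K^+$, give
$$P\{B+h\in\Gamma\}\le CIk^{-1/2},\qquad P\{B+h\in K\}=G+E[\xi;B\in K]+O(k^{-1/2}).\tag{4.22}$$

It remains to estimate the linear term. Put $\Pi=P\{B\in K\mid\bar B\}$, and let $B'=\bar B+b'$, where $b'$ is a copy of $b$ independent of everything else. Since $E(\xi\mid\bar B)=0$ and $\rho$ is a function of $\bar B$,
$$|E[\xi;B\in K]|\le E\big[\rho\,|1_K(B)-\Pi|\big]=2E[\rho\,\Pi(1-\Pi)]=2E[\rho;B\in K,B'\notin K].$$
Split the last expectation into three parts.

* On $\Omega_2^c$, use $\rho\le1+\rho^2$. By (4.15) and (4.21), the contribution is $O(k^{-1/2})$.
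* The event that $\sup|b_i'|>l_i^{1/2+\delta}$ for some $i$ is independent of $B$ and has probability $O(l_{\min}^{-3})$. Its contribution is $O(G/N)$.
* Otherwise $|B-B'|\le2l_i^{1/2+\delta}\le w^{0.88}$ on each cell. Then $B\in\Gamma_{0.12}$ by (4.11). By (4.21), the contribution is at most $C\epsilon_1GN^{-0.06}\le CGN^{-0.505}$.

Hence $E[\xi;B\in K]=O(k^{-1/2})$. Together with (4.20) and (4.22), this proves the proposition. □

**Proof of Theorem 2.1.** We may assume that $n\kappa$ exceeds a large constant. Transport $\mu$ to $(0,n)$ by $s\mapsto ns$. Choose $a'$ at which the expression defining $\kappa$ is at least $\kappa/2$. Then (4.1) holds with $a=\lfloor na'\rfloor$ and $k=n\kappa/4$. For $p=1$, the factor $I$ is at most the integral in (2.2).

By continuity there is $z_0$ with $kG(z_0)^2=N_0$. Proposition 4.1 applies to all $z\ge z_0$. For $z<z_0$, both distribution functions are bounded by their values at $z_0$, which are $O(Ik^{-1/2})$. Therefore
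$$\sup_z|P\{T(Z)\le z\}-G(z)|\le CIk^{-1/2}.\tag{4.23}$$
Case (E) with $R=0$ proves the theorem for $e_n$.

For $u_n$, use case (Q) on $[0,n+1]$. Condition (4.1) still holds, and $I$ does not increase. Let $R(x)(t)$ be $(t-x(t))/(n+1)$, truncated to $[0,1]$. Then $Z(t)=n^{1/2}u_n(t/n)$ on $(0,n)$. So (4.23) compares $u_n$ with a bridge of length $n+1$.

On $[0,n]$ this bridge has the law of $B+d$. Here $B$ is a bridge of length $n$, $d(t)=\Xi t/(n(n+1))^{1/2}$, and $\Xi$ is an independent standard normal variable. With $K$, $G$ and $N$ referring to $B$, we claim that
$$0\le G-P\{B+d\in K\mid\Xi\}\le C(1+|\Xi|)k^{-1/2}.$$
The left inequality is Anderson's inequality, a consequence of Theorem 3.2 and symmetry. The right one follows from Lemma 4.3 with $\alpha=1$ if $N\ge N_0$ and $|\Xi|\le\beta_1N^{1/2}/2$. In all other cases $G=(N/k)^{1/2}$ itself satisfies the bound. Taking expectations completes the proof. □

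**Proof of Corollary 2.1.** Normalize $\mu$ to have mass one. Then $n\kappa\ge k$, which settles the case $p>1$. For $p=1$, the integral in (2.2) is at most $(n\kappa/k)^\varepsilon$, and $(n\kappa)^{-1/2}(n\kappa/k)^\varepsilon\le k^{-1/2}$. □

**Proof of Theorem 2.2.** The bounds on $\kappa$ follow from its definition. Let $Z(t)=n^{1/2}Z_n(t/n)$. In the empirical case, $|Z(t)|$ is at least the distance from $t$ to the integers. In the quantile case, $Z(t)-t$ is constant on $(k,k+1]$. In both cases,
$$\int_k^{k+1}|Z(t)|^pdt\ge\frac{2^{-p}}{p+1}\ge4^{-p}.$$
For a bridge on $[0,n]$, $P\{|B(k)|\le1/10\}\ge ck^{-1/2}$. Given any such value of $B(k)$, the event $\sup_{k\le t\le k+1}|B(t)-B(k)|\le1/10$ has probability bounded below by an absolute constant. Thus $\int_k^{k+1}|B|^pdt\le5^{-p}$ with probability at least $c'k^{-1/2}$, while the corresponding probability for $Z$ is zero. □

**Proof of Corollary 2.2.** After normalization, $\kappa\ge\frac14(M(1/4)/M(x_n))^{2/p}$. For $p>1$, apply (2.1). For $p=1$, we may assume that $n\kappa\ge1$. Since $x_n\ge1/(2n)$, the integral in (2.2) is then at most $(2n\kappa)^\varepsilon$. □
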